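# Weisfeiler and Lehman in one random sentence

Claude

*Autonomous unpublished manuscript*

## Abstract

The G²N² model of Piquenot et al. rests on a grammar with infinitely many sentences, on all of which two graphs agree exactly when they are 3-WL equivalent. This paper asks how that expressive power is distributed among the sentences. We show that, once self-loops are added to the input, almost every sentence has all of it on graphs of bounded size. For fixed $n$, a uniformly random sentence of length $N$ separates all 3-WL classes of graphs with at most $n$ nodes, with probability $1-O(N^{-1/2})$. Hence every set of sentences of positive density is 3-WL. Moreover, every 3-WL set of sentences contains such a sentence for each $n$, so finitely many weaker languages never add up to 3-WL. Without self-loops, the number of sentences needed is exactly three for $n\ge6$. The method also shows that one random tree, one random graph of treewidth at most $k$, or one random planar graph decides 1-WL equivalence, $(k+1)$-WL equivalence, or quantum isomorphism, respectively.

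## 1 Introduction

The Weisfeiler-Lehman (WL) hierarchy is the usual yardstick for Graph Neural Networks (GNNs). Message passing is bounded by 1-WL [2, 3], while matrix multiplication gives access to 3-WL [4]. Each level can be described by a family of numerical invariants. Two graphs are $(k+1)$-WL equivalent if and only if they receive equally many homomorphisms from every graph of treewidth at most $k$ [5, 6]. For 3-WL, Geerts [7] gave a description by the sentences of a fragment of MATLANG.

Piquenot et al. [1] organised this fragment into a Context-Free Grammar (CFG), reduced it to a grammar r-$G_{\mathcal L_3}$, and translated the remaining rules into the layers of G²N². The model is 3-WL because it can produce every sentence of the grammar.

These descriptions say that, for two inequivalent graphs, *some* sentence separates them. They do not say whether such sentences are rare, or which sentences can be given up. Long sentences are not automatically strong, since cancellation can undo the work of a subword. For example, 1-WL separates the star $K_{1,4}$ from $C_4+K_1$, yet every tree is contained in a tree that has equally many homomorphisms into both.

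In this paper, we study the sentences one at a time and ask what a typical one sees. We find in a random sentence many places where one fixed subword can be exchanged for another. The subwords are chosen so that every exchange moves the ratio of the values on two graphs in the same direction. Equality of the values then becomes unlikely.

We make four contributions:

1. With self-loops, almost every long sentence is a complete 3-WL invariant of graphs of bounded size (Theorem 3.5).
2. We characterise the 3-WL languages, with and without self-loops (Theorem 4.1).
3. With self-loops, a finite union of languages is 3-WL only if one of them is (Corollary 4.3).
4. We extend the first result to all levels of the hierarchy and to quantum isomorphism, with a rate that is optimal for trees (Theorem 4.4 and Proposition 4.6).

Section 2 links sentences to homomorphism counts. Section 3 proves the main theorem. Section 4 answers four further questions. The longer auxiliary proofs are in the appendices.

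## 2 From Context-Free Grammars to patterns and homomorphism counts

Graphs are finite, simple and undirected. For a graph $G$, let $A_G$ be its adjacency matrix and let $\hat A_G=A_G+I$. We number WL tests as in [1], so that 3-WL is the folklore 2-WL test and 2-WL is as strong as 1-WL. Unless stated otherwise, *equivalent* means 3-WL equivalent.

**Definition 2.1 (Sentences and languages).** The grammar r-$G_{\mathcal L_3}$ is

$$V\to (MV)\mid \mathbf 1,\qquad M\to (M\odot M)\mid (MM)\mid \mathrm{diag}(V)\mid A .$$

We identify a word with its derivation tree. A *vector word* is a word derived from $V$. Its *length* is its number of occurrences of $A$ and $\mathbf 1$. A *sentence* is an expression $s=\mathbf 1^{\mathsf T}V$ with $V$ a vector word, and has the length of $V$. We write $s(G)$ for its value at $A_G$ and $\hat s(G)$ for its value at $\hat A_G$.

A *language* is any set of sentences. It is *3-WL on $A$* (resp. *on $\hat A$*) if any two inequivalent graphs are separated by $s$ (resp. $\hat s$) for some sentence $s$ in it.

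**Definition 2.2 (Patterns).** A *pattern* is a connected multigraph $F$, with loops allowed. For a symmetric 0/1 matrix $X$, viewed as a graph with loops, put

$$\hom(F,X)=\sum_{\varphi}\ \prod_{ab\in E(F)}X_{\varphi(a)\varphi(b)},$$

where $\varphi$ ranges over the maps from the nodes of $F$ to those of $X$. If $Q$ is a rooted pattern, $Q(v)$ is the same sum restricted to the maps sending the root to $v$. We write $|Q|$ for the number of non-root nodes.

Every matrix word describes a pattern with two terminals, which may coincide. The word $A$ is an edge, the two matrix products are series and parallel composition, and $\mathrm{diag}(V)$ makes the root of $V$ both terminals. Every vector word describes a rooted pattern: $\mathbf 1$ is a single node, and $(MV)$ glues $V$ to the second terminal of $M$ and is rooted at the first. A sentence counts homomorphisms from its pattern. It is multilinear in the occurrences of $A$.

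**Proposition 2.3.**

(i) Two graphs are equivalent if and only if all $s$ agree on them, if and only if all $\hat s$ agree on them.

(ii) Let $\mathcal C$ consist of the connected graphs in a minor-closed class. Then $\mathcal C$ separates $A_G$ from $A_H$ by homomorphism counts if and only if it separates $\hat A_G$ from $\hat A_H$.

*Proof.* The first equivalence in (i) is from [7, 1]; see also [5]. For the second, note that $I=\mathrm{diag}(\mathbf 1)$ is a word. By multilinearity, each $\hat s$ is a linear combination of functions $s'$, and conversely.

For (ii), expand every factor $A_G+I$, as in [8, Theorem 10]. This writes $\hom(F,\hat A_G)$ as $\hom(F,A_G)$ plus terms $\hom(F',A_G)$, where the $F'$ are smaller connected minors of $F$ that do not depend on $G$. Induction on the number of nodes concludes. ∎

## 3 From r-$G_{\mathcal L_3}$ to a single 3-WL sentence

The proof has three steps: **(1) building two subwords that act differently on two graphs, (2) showing that many independent choices between them prevent equality, (3) finding these choices in a random word.** We state the first two steps in the generality needed in Section 4.

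### 3.1 From two graphs to a switch

A set $\mathcal Q$ of rooted patterns is *closed* if it contains the one-node pattern $\mathbf 1$ and is stable under two operations:

- $Q\odot Q'$, which identifies the two roots;
- $AQ$, which adds a new root adjacent to the old one.

The patterns of vector words form a closed set, since $Q\odot Q'=\mathrm{diag}(Q)Q'$.

Fix a closed set $\mathcal Q$ and a symmetric 0/1 matrix $X$. A component of $X$ is *live* if every pattern of $\mathcal Q$ has a homomorphism into it. In a live component, being joined by a walk of even length is an equivalence relation, whose classes we call *sides*. A non-bipartite component is a single side, and a bipartite one has two. For a side $S$, put

$$h_S(Q)=\sum_{v\in S}Q(v),\qquad \mu_S(Q)=\max_{v\in S}Q(v).$$

Both numbers are positive for $Q\in\mathcal Q$. For a non-bipartite component, this is the definition of being live. If a bipartite component is live, then all patterns are bipartite and $Q(v)>0$ at each of its nodes.

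The following proposition, proved in Appendix A.1, says that maxima determine sums.

**Proposition 3.1.** Let $S,S'$ be sides and let $\lambda>0$. If $\mu_S(Q)=\lambda^{|Q|}\mu_{S'}(Q)$ for all $Q\in\mathcal Q$, then there is $\kappa>0$ such that $h_S(Q)=\kappa\lambda^{|Q|}h_{S'}(Q)$ for all $Q\in\mathcal Q$.

A gap between maxima can be turned into a gap at every node. Call $(P_0,P_1)$ a *$K$-switch* for $(S,S')$ if $P_0,P_1\in\mathcal Q$ are positive on $S\cup S'$ and

$$\min_{v\in S}\frac{P_1(v)}{P_0(v)}\ \ge\ K\,\max_{v\in S'}\frac{P_1(v)}{P_0(v)}.$$

**Proposition 3.2.** Let $Q_0,Q_1\in\mathcal Q$ satisfy

$$\rho:=\frac{\mu_S(Q_1)}{\mu_S(Q_0)}\ >\ \rho':=\frac{\mu_{S'}(Q_1)}{\mu_{S'}(Q_0)}.$$

For every $K>1$, there are $\ell,a\ge1$ such that the patterns $P_i=A^{2\ell}Q_i^{\odot a}$ form a $K$-switch for $(S,S')$.

*Proof.* Choose $\ell$ such that $X^{2\ell}$ has all entries at least $1$ on $S\times S$ and on $S'\times S'$. Let $B$ be its largest row sum. A walk of even length stays in its side, so

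$$\mu_S(Q_i)^a\le P_i(v)\le B\,\mu_S(Q_i)^a\qquad(v\in S),$$

and likewise on $S'$. Thus $P_1/P_0\ge\rho^a/B$ on $S$ and $P_1/P_0\le B\rho'^a$ on $S'$. It suffices to take $(\rho/\rho')^a\ge KB^2$. ∎

### 3.2 From a switch to anti-concentration

Let $F$ be a rooted pattern with nodes $w_1,\dots,w_m$, not necessarily distinct. For $\varepsilon\in\{0,1\}^m$, let $F_\varepsilon$ be obtained by gluing the root of a copy of $P_{\varepsilon_i}$ to $w_i$ for each $i$.

**Proposition 3.3.** Let $T\ge1$, and let $(P_0,P_1)$ be a $K$-switch for $(S,S')$ with $K>T^2$. Assume that every $F_\varepsilon$ is in $\mathcal Q$. Assume also that $S$ and $S'$ are whole components, or that every $w_i$ is at even distance from the root. If the $\varepsilon_i$ are independent and equal to $1$ with probability $p\in(0,1)$, then

$$\Pr\left[\frac1T\le\frac{h_S(F_\varepsilon)}{h_{S'}(F_\varepsilon)}\le T\right]=O(m^{-1/2}),$$

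with a constant depending only on $p$.

*Proof.* We have $h_S(F_\varepsilon)=\sum_\varphi\prod_iP_{\varepsilon_i}(\varphi(w_i))$, summed over the homomorphisms $\varphi$ of $F$ that send the root into $S$. By assumption, these also send every $w_i$ into $S$.

Changing one $\varepsilon_i$ from $0$ to $1$ therefore multiplies $h_S$ by at least $\min_SP_1/P_0$. In the same way, it multiplies $h_{S'}$ by at most $\max_{S'}P_1/P_0$. The ratio grows by a factor greater than $T^2$, so the event is an antichain in $\{0,1\}^m$.

By the LYM inequality [9], an antichain satisfies $\sum_\varepsilon\binom m{|\varepsilon|}^{-1}\le1$. Its probability is thus at most $\max_j\binom mjp^j(1-p)^{m-j}=O(m^{-1/2})$. ∎

### 3.3 From a random word to many switches

The last ingredient is a pattern theorem of a classical kind, proved in Appendix A.2.

**Proposition 3.4.** For every vector word $P$, there is $\alpha>0$ such that a uniformly random vector word of length $N$ has at least $\alpha N$ occurrences of $P$ as a subword, with probability $1-e^{-\Omega(N)}$.

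### 3.4 A random sentence and its expressive power

**Theorem 3.5 (Almost every sentence is 3-WL).** Fix $n$ and $T\ge1$. Let $s$ be a uniformly random sentence of length $N$, and let $N\to\infty$.

(i) With probability $1-O(N^{-1/2})$, any two graphs $G,H$ with at most $n$ nodes satisfy $\hat s(G)=\hat s(H)$ if and only if they are equivalent.

(ii) With probability $1-O(N^{-1/2})$, any two inequivalent connected graphs $G,H$ with at most $n$ nodes satisfy $\hat s(G)/\hat s(H)\notin[1/T,T]$.

(iii) With probability $1-e^{-\Omega(N)}$, we have $s(G)=0$ for every graph $G$.

*Proof.* We start with (ii). There are finitely many pairs, so it is enough to treat one. Take $X=\hat A_G\oplus\hat A_H$, and let $\mathcal Q$ consist of the patterns of vector words. Both components have loops. They are therefore live, and each is a single side, say $S$ for $G$ and $S'$ for $H$.

We claim that $h_S$ and $h_{S'}$ are not proportional. Suppose that $h_S=\kappa h_{S'}$. The word $\mathbf 1$ gives $|S|=\kappa|S'|$. The matrices $\hat A_G^n$ and $\hat A_H^n$ have positive entries, so one polynomial without constant term sends all their entries to $1$. Applying it entrywise and summing the entries is a linear combination of sentences, which gives $|S|^2=\kappa|S'|^2$. Hence $\kappa=1$, contradicting Proposition 2.3.

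By Proposition 3.1 with $\lambda=1$, some $Q_1$ has $\mu_S(Q_1)\ne\mu_{S'}(Q_1)$. By symmetry, assume that the first is larger. Proposition 3.2 with $Q_0=\mathbf 1$ gives vector words $P_0,P_1$ that form a $2T^2$-switch. Replacing $P$ by $(\mathrm{diag}(\mathbf 1)P)$ adds one to the length and keeps the pattern. We may thus assume that $P_0$ and $P_1$ have the same length.

Call an occurrence of $P_0$ or $P_1$ a *site*. A vector subword strictly inside another is strictly shorter. So sites are disjoint, and exchanging $P_0$ and $P_1$ at a site neither creates nor destroys a site. These exchanges partition the vector words of length $N$ into cubes $\{0,1\}^m$, where $m$ is the number of sites.

The patterns of a cube are the $F_\varepsilon$, where $F$ is the pattern obtained by replacing every site by $\mathbf 1$. By Proposition 3.4, $m\ge\alpha N$ with probability $1-e^{-\Omega(N)}$. Proposition 3.3 with $p=1/2$, applied in each such cube, proves (ii).

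For (i), let $G,H$ be inequivalent and group their components by equivalence. Since $\hat s$ is additive over components,

$$\hat s(G)-\hat s(H)=\sum_jc_j\,\hat s(C_j).$$

Here the $C_j$ are connected and pairwise inequivalent, the $c_j$ are non-zero integers with $\sum_j|c_j|\le2n$, and the sum is not empty. Apply (ii) with $T=2n$. The largest of the positive numbers $\hat s(C_j)$ is then more than $2n$ times each of the others, so the sum is not zero. The converse is Proposition 2.3.

For (iii), the word $((A\odot\mathrm{diag}(\mathbf 1))\mathbf 1)$ vanishes on every $A_G$, and so does any sentence containing it. Proposition 3.4 concludes. ∎

Self-loops thus take the typical sentence from no expressive power to all of it. By (ii) with $T=2$, the number of binary digits of $\hat s(G)$ is already enough to determine the class of a connected graph with at most $n$ nodes.

**Corollary 3.6.** A language that is not 3-WL on $\hat A$ contains only a fraction $O(N^{-1/2})$ of the sentences of length $N$. In particular, every language of positive upper density is 3-WL on $\hat A$.

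*Proof.* All its sentences agree on one fixed inequivalent pair. Apply Theorem 3.5(i). ∎

### 3.5 Discussion: random sentences in the homomorphism counting literature

**Positioning w.r.t. [10].** Chen, Flum, Liu and Xun show that three adaptive homomorphism counts determine a graph up to isomorphism, and that two do not suffice in general. Their patterns are constructed for the purpose. Theorem 3.5 needs no construction, and Theorem 4.1 finds the required patterns inside any given complete language.

**Positioning w.r.t. [11].** Welke, Thiessen, Jogl and Gärtner sample patterns to obtain embeddings that are complete in expectation. That guarantee comes from giving each pattern a positive probability, and concerns repeated sampling. Here a single uniform sample succeeds with probability tending to one.

**Origin of the tools.** Exchanging limbs in a random tree is Schwenk's method for showing that almost all trees are cospectral [12]. The antichain argument is Erdős's approach to the Littlewood-Offord problem [13]. The proof of Proposition 3.4 follows Kesten [14] and McDiarmid, Steger and Welsh [15]. Algebras of rooted homomorphism counts are standard [5].

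## 4 Consequences

This section answers four questions. **Q1** and **Q2** concern arbitrary languages, including those of density zero. **Q3** and **Q4** concern the scope and the sharpness of Theorem 3.5.

### Q1: Which languages are 3-WL?

Say that a set of sentences is *$n$-complete* if it separates all inequivalent pairs of graphs with at most $n$ nodes.

**Theorem 4.1.**

(i) A language is 3-WL on $\hat A$ if and only if, for every $n$, it contains one sentence that is $n$-complete on $\hat A$.

(ii) A language is 3-WL on $A$ if and only if, for every $n$, it contains three sentences that together are $n$-complete on $A$. For $n\ge6$, no two sentences are $n$-complete on $A$.

For (ii), give a sentence *type 0* if its pattern has no edge, *type 1* if its pattern is bipartite and has an edge, and *type 2* otherwise. The next proposition is proved in Appendix B.1.

**Proposition 4.2.** For every $n$ and every type $t$, a single sentence of type $t$ separates, on $A$, all the pairs of graphs with at most $n$ nodes that some sentence of type $t$ separates.

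*Proof of Theorem 4.1.* The "if" directions are clear. For the converses we multiply differences of graphs. This ring structure also underlies the Zariski-like topology of van Dobben de Bruyn et al. [16].

Since patterns are connected, sentences are additive over disjoint unions. They are also multiplicative over Kronecker products of the input matrices. Given pairs $(G_i,H_i)$, expand $\prod_i(G_i-H_i)$ using the direct product of graphs. Let $G^+$ and $G^-$ be the disjoint unions of the positive and of the negative terms. Then, for every sentence $s$,

$$s(G^+)-s(G^-)=\prod_i\big(s(G_i)-s(H_i)\big).\tag{1}$$

With the strong product in place of the direct product, (1) holds for $\hat s$.

For (i), take all inequivalent pairs with at most $n$ nodes. By Theorem 3.5, some sentence makes the right side of (1) non-zero. So $G^+$ and $G^-$ are inequivalent, and some sentence of the language separates them. By (1), that sentence separates every pair.

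For (ii), argue in the same way for each type $t$. Take the pairs separated by a sentence of type $t$, and use Proposition 4.2 in place of Theorem 3.5. The three resulting sentences cover all inequivalent pairs.

Finally, all three types are needed. Only type 0 separates $K_1$ from $2K_1$, and only type 1 separates $2K_1$ from $K_2$. Only type 2 separates $C_6$ from $2C_3$. Indeed, $C_6\times K_2\cong2C_3\times K_2$, and $s(K_2)=2$ for every sentence of type 0 or 1. ∎

The proof of (ii) only uses that patterns are connected, can be glued at a node, and can be subdivided. So the bound of three also holds for any set of connected graphs of treewidth at most $k$ that is as strong as $(k+1)$-WL, where $k\ge2$. It likewise holds for any set of connected graphs that decides isomorphism.

### Q2: Can weaker languages be combined to reach 3-WL?

Joining grammars by a start rule $S\to S_1\mid\dots\mid S_m$ produces the union of their languages, in the manner of an ensemble of models.

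**Corollary 4.3.** If $L_1\cup\dots\cup L_m$ is 3-WL on $\hat A$, then one of the $L_i$ is. If it is 3-WL on $A$, then the union of at most three of the $L_i$ is.

*Proof.* For each $n$, Theorem 4.1 selects one index, or at most three. Some selection occurs for infinitely many $n$, and $n$-completeness passes to smaller $n$. ∎

A single sentence is never 3-WL on $\hat A$ for all sizes at once, because it does not separate $K_2$ from the edgeless graph with $\hat s(K_2)$ nodes. So any sentence can be removed from a language that is 3-WL on $\hat A$, and no such language is minimal under inclusion.

### Q3: Does one random pattern suffice for other tests?

Let $\mathcal C$ be the class of connected graphs that exclude a given non-empty list of 2-connected minors. Examples are trees, connected graphs of treewidth at most $k\ge1$, and connected planar graphs. Let $G_{\mathcal C}$ be the union of the components of $G$ into which every member of $\mathcal C$ has a homomorphism. The next theorem is proved in Appendix B.2.

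**Theorem 4.4.** Fix graphs $G,H$, and let $F$ be uniform among the members of $\mathcal C$ with node set $\{1,\dots,N\}$.

(i) If $\mathcal C$ separates $G$ from $H$, then $\Pr[\hom(F,\hat A_G)=\hom(F,\hat A_H)]=O(N^{-1/2})$.

(ii) If $\mathcal C$ separates $G_{\mathcal C}$ from $H_{\mathcal C}$, then $\Pr[\hom(F,A_G)=\hom(F,A_H)]=O(N^{-1/2})$. Otherwise, this probability is $1-e^{-\Omega(N)}$.

**Corollary 4.5.** Fix $n$. Each of the following holds with probability $1-O(N^{-1/2})$.

- For a random tree $F$, the number $\hom(F,A_G)$ is a complete 1-WL invariant of graphs with exactly $n$ nodes.
- For a random connected $F$ of treewidth at most $k$, the number $\hom(F,\hat A_G)$ is a complete $(k+1)$-WL invariant of graphs with at most $n$ nodes.
- For a random connected planar $F$, the number $\hom(F,\hat A_G)$ is a complete invariant for quantum isomorphism of graphs with at most $n$ nodes.

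*Proof.* These three classes characterise the three relations [5, 6, 17]. Apply Theorem 4.4 to the finitely many inequivalent pairs, and Proposition 2.3(ii) to the equivalent ones. For trees, $G_{\mathcal C}$ is $G$ without its isolated nodes. A tree that separates two graphs of the same order has an edge, so it also separates $G_{\mathcal C}$ from $H_{\mathcal C}$. ∎

### Q4: Is the rate optimal?

**Proposition 4.6.** Let $G=K_{1,4}$ and $H=C_4+K_1$. For even $N$, a uniformly random labelled tree on $N$ nodes has equally many homomorphisms into $G$ and $H$ with probability

$$2^{1-N}\binom N{N/2}\sim\sqrt{\frac 8{\pi N}}.$$

*Proof.* If the colour classes of the tree have sizes $a$ and $b$, the two counts are $4^a+4^b$ and $2^{a+b+1}$. They agree exactly when $a=b$. A given bipartition carries $a^{b-1}b^{a-1}$ trees [18]. So $\frac12\binom N{N/2}(N/2)^{N-2}$ of the $N^{N-2}$ trees have $a=b$. ∎

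The exponent $1/2$ in Theorem 4.4(ii) therefore cannot be improved. We do not know whether it is optimal in Theorem 3.5.

The implied constants depend on the graphs, and our proofs give no practical value of $N$. Some such dependence is unavoidable. For $k\ge3$, there are pairs with $\Theta(n)$ nodes for which the smallest separating pattern of treewidth at most $k$ has $2^{\Omega(n^{k/2})}$ nodes [19].

## 5 Conclusion

With self-loops and on graphs of bounded size, the expressive power of r-$G_{\mathcal L_3}$ is carried by almost every one of its sentences. Every sublanguage that reaches 3-WL contains single sentences of this kind, so this power cannot be assembled from finitely many weaker languages. Without self-loops, parity splits it into exactly three parts.

Two questions remain open. The first is the length, as a function of $n$, at which a random sentence becomes $n$-complete. The second is whether a dense random pattern, which has no pendant parts to exchange, decides isomorphism in the same way.

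## Appendix A: Proofs of Section 3

### A.1 Proof of Proposition 3.1

Let $C$ and $C'$ be the components containing $S$ and $S'$, taken as disjoint copies if they coincide. Put $Y=X_C\oplus\lambda X_{C'}$. For $Q\in\mathcal Q$, let $\tilde Q$ be the vector equal to $Q$ on $C$ and to $\lambda^{|Q|}Q$ on $C'$. Then

$$\widetilde{Q\odot Q'}=\tilde Q\odot\tilde Q',\qquad \widetilde{AQ}=Y\tilde Q .$$

The span $\mathcal A$ of these vectors thus contains the constants and is stable under $\odot$ and under $Y$.

*Two nodes agree on all of $\mathcal A$.* Let $\tilde Q_1,\dots,\tilde Q_r$ span $\mathcal A$. By avoiding finitely many hyperplanes, choose positive integers $a_i$ such that

$$\sum_ia_i\big(\log\tilde Q_i(u)-\log\tilde Q_i(v)\big)\ne0$$

whenever all $\tilde Q_i$ are positive at $u$ and $v$ and some $\tilde Q_i$ separates $u$ from $v$. Let $Q=\bigodot_iQ_i^{\odot a_i}$. By hypothesis, $\tilde Q$ has the same positive maximum on $S$ and on $S'$, attained at $u\in S$ and $v\in S'$. All $\tilde Q_i$ are then positive at $u$ and $v$. The choice of the $a_i$ gives $q(u)=q(v)$ for all $q\in\mathcal A$.

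*From nodes to sums.* The vector $d=Y\mathbf 1$ is positive and lies in $\mathcal A$. By interpolation, its entrywise inverse also lies in $\mathcal A$. So $W=\mathrm{diag}(d)^{-1}Y$ preserves $\mathcal A$. The restriction of $W^2$ to a side is a primitive stochastic matrix, with stationary distribution proportional to $d$.

For $q\in\mathcal A$, the vector $W^{2\ell}(q/d)$ lies in $\mathcal A$, so its entries at $u$ and $v$ are equal. Letting $\ell\to\infty$ gives

$$\frac{\sum_{w\in S}q(w)}{\sum_{w\in S}d(w)}=\frac{\sum_{w\in S'}q(w)}{\sum_{w\in S'}d(w)}.$$

Taking for $q$ the vector of any pattern of $\mathcal Q$ proves the proposition. ∎

### A.2 Proof of Proposition 3.4

Let $v_N\ge1$ be the number of vector words of length $N$. It grows at most exponentially. The injection $(V,V')\mapsto(\mathrm{diag}(V)V')$ gives $v_{N+N'}\ge v_Nv_{N'}$. By Fekete's lemma, there is $\gamma\ge1$ with $v_N\le\gamma^N$ and $v_N=\gamma^{N-o(N)}$.

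Let $b$ be the length of $P$ and put $k=\lfloor N/(8\gamma^b)\rfloor$. Let $B$ be the number of vector words of length $N$ with at most $k$ occurrences of $P$. In such a word, choose $k$ of the $N$ terminals and replace each chosen terminal $t$ by $(\mathrm{diag}(P)\,t)$. The result is a vector word of length $N+kb$.

A vector subword strictly containing an inserted copy is longer than $P$, and one strictly inside it is shorter. So the new word has at most $2k$ occurrences of $P$. The original word and the chosen terminals can be recovered once we know which occurrences were inserted. Hence

$$B\binom Nk\le4^k\gamma^{N+kb}.$$

Since $\binom Nk\ge(N/k)^k\ge(8\gamma^b)^k$, we obtain $B\le2^{-k}\gamma^N$. Thus $B/v_N=e^{-\Omega(N)}$. ∎

## Appendix B: Proofs of Section 4

### B.1 Proof of Proposition 4.2

Every sentence of type 0 counts the nodes, so let $t\in\{1,2\}$. Let $(G_i,H_i)$, $1\le i\le r$, be the pairs in question, and assume $r\ge1$. Let $X$ be the adjacency matrix of the disjoint union of all the $G_i$ and $H_i$. Let $U$ be the set of non-isolated nodes if $t=1$, and the set of nodes in non-bipartite components if $t=2$.

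*Common support.* We first find vector words $V_i$ of type $t$ such that $\mathbf 1^{\mathsf T}V_i$ separates the $i$-th pair, and $V_i$ is positive on $U$ and zero elsewhere. For $t=1$, any separating word of type 1 has this property.

For $t=2$, we subdivide edges, as with the connectors of [20]. Choose $\ell_0$ such that $(X^\ell)_{vv}>0$ for all $v\in U$ and all $\ell\ge\ell_0$. Since $X$ is symmetric, interpolation on its eigenvalues writes $X$ as a linear combination of odd powers $X^\ell$ with $\ell\ge\ell_0$.

Substitute this combination for each occurrence of $A$ in a separating word of type 2, and expand. At least one term $V_i$ still separates the pair. Its pattern arises by replacing each edge with a path of odd length. It is therefore not bipartite, and $V_i$ vanishes outside $U$. Sending all the original nodes to $v\in U$ shows that $V_i(v)>0$.

*One word for all pairs.* For $v\in U$, let $\beta(v)=(\log V_j(v))_{j\le r}$. For $a\in\mathbb R^r$, put

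$$\Delta_i(a)=\sum_{v\in U\cap G_i}e^{\langle\beta(v),a\rangle}-\sum_{v\in U\cap H_i}e^{\langle\beta(v),a\rangle}=\sum_\beta c_{i,\beta}\,e^{\langle\beta,a\rangle},$$

where the last sum is over distinct vectors $\beta$. The function $\Delta_i$ is non-zero at the $i$-th unit vector, so some $c_{i,\beta}$ is non-zero.

Choose a vector $a$ of positive integers for which the numbers $\langle\beta,a\rangle$ are distinct. For a large integer $\tau$, each $\Delta_i(\tau a)$ is dominated by one term and is non-zero. The sentence $\mathbf 1^{\mathsf T}\bigodot_jV_j^{\odot\tau a_j}$ has type $t$ and separates every pair. ∎

### B.2 Proof of Theorem 4.4

A *pendant copy* of a connected graph $R$ is a set of nodes that induces a copy of $R$ and is left by exactly one edge. We use the following result.

**Pendant appearances theorem [15, 21].** For each $R\in\mathcal C$, there is $\alpha>0$ such that $F$ has at least $\alpha N$ pendant copies of $R$, with probability $1-e^{-\Omega(N)}$.

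The theorem is usually stated without conditioning on connectivity. The version above follows, because connectivity has probability at least $1/e$ in such classes [15].

We also use a simple observation. In a connected graph with more than $2b$ nodes, distinct pendant copies with $b$ nodes each are disjoint. Indeed, two sets cut off by bridges are nested, disjoint, or cover all the nodes.

*Reduction to two sides.* Take $X=\hat A_G\oplus\hat A_H$ for (i), and $X=A_G\oplus A_H$ for (ii). Let $\mathcal Q$ consist of the rooted members of $\mathcal C$. It is closed, because the excluded minors are 2-connected. Root $F$ at node $1$.

With probability $1-e^{-\Omega(N)}$, $F$ contains, for each component that is not live, a subgraph with no homomorphism into it. The difference of the two counts is then

$$\Delta(F)=\sum_{S\subseteq G}h_S(F)-\sum_{S\subseteq H}h_S(F),$$

where the sums are over sides. If $\Delta$ vanishes on $\mathcal Q$, we obtain the last assertion of (ii).

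In the other cases, $\Delta$ is not identically zero; for (i), this follows from Proposition 2.3(ii). Collect proportional terms and write $\Delta=\sum_jc_jh_{S_j}$, with non-zero $c_j$ and pairwise non-proportional $h_{S_j}$. Put $T=\sum_j|c_j|/\min_j|c_j|$. If $\Delta(F)=0$, there are at least two terms, and the two largest values $h_{S_j}(F)$ have ratio in $[1/T,T]$. So it suffices to prove that

$$\Pr\big[1/T\le h_S(F)/h_{S'}(F)\le T\big]=O(N^{-1/2})\tag{2}$$

whenever $h_S$ and $h_{S'}$ are not proportional.

*Case 1: $\mu_S(Q)/\mu_{S'}(Q)$ depends only on $|Q|$.* Comparing $Q$ with the star $(A\mathbf 1)^{\odot|Q|}$ shows that this ratio is $\lambda^{|Q|}$ for some $\lambda>0$. Proposition 3.1 gives $h_S(F)/h_{S'}(F)=\kappa\lambda^{N-1}$. We have $\lambda\ne1$ by non-proportionality, so the event in (2) is empty for large $N$.

*Case 2: otherwise.* There are $Q_0,Q_1$ with $|Q_0|=|Q_1|$ that satisfy the hypothesis of Proposition 3.2. We obtain a $2T^2$-switch $(P_0,P_1)$ made of two non-isomorphic rooted graphs with the same number $b$ of nodes. Assume $N>2b$.

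A *site* is a pendant copy of $P_0$ or $P_1$ whose leaving edge is attached at its root. It is *free* if it avoids node $1$ and its root is at even distance from node $1$.

Refill the free sites with arbitrary labelled copies of $P_0$ or $P_1$, keeping their roots. The graph stays in $\mathcal C$. Its sites stay the same, because distinct sites are disjoint both before and after the change. The distances from node $1$ to their roots do not change either.

Now condition on the free sites, on their roots, and on all the edges that are not inside a free site. The fillings are then independent and uniform. Each is a copy of $P_1$ with a probability $p\in(0,1)$ that depends only on $P_0$ and $P_1$. By Proposition 3.3, the conditional probability of the event in (2) is $O(m^{-1/2})$, where $m$ is the number of free sites.

It remains to show that $m$ is linear in $N$. Let $R$ be a path on four nodes, each joined by an edge to the root of its own copy of $P_0$. With probability $1-e^{-\Omega(N)}$, $F$ has at least $\alpha N$ pendant copies of $R$. For large $N$ they are disjoint, so at most one contains node $1$.

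In each of the others, the leaving edge meets at most one of the four copies of $P_0$. So two adjacent nodes of the path carry sites. The edge between these nodes is a bridge of $F$, so the distances from node $1$ to the two roots differ by one. One of the two sites is therefore free. Hence $m\ge\alpha N-1$, which proves (2). ∎
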